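# Graph-Free Inference in Weak Supervision Is Worst-Case Sample-Optimal Given Third-Order Moments, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Firebolt (Kuang et al., 2022) turns the accuracies of $p$ labeling functions (LFs) into probabilistic labels through a logistic regression on unlabeled data. This step ignores the dependency graph and the co-occurrence statistics of the LFs. We determine how much an efficient algorithm can gain by using them.

We consider Ising label models whose label weights are at most $\beta\ge1$ and whose other parameters are at most a fixed polynomial in $\beta p/\epsilon$. Here $\epsilon$ is a small target error and $\log(\beta/\epsilon)=o(p)$. With a box constraint and precise accuracies, Firebolt's regression reaches mean absolute error $\epsilon$ from $O(\beta^2p^2/\epsilon^4)$ unlabeled examples. We prove that, unless NP = RP, every polynomial-time algorithm needs $\Omega(\beta^2p^2/\epsilon^4)$ examples in the worst case. This holds even if it receives the graph and all joint moments of the label and the LFs up to order three, at exponential precision. With unlimited time, those moments alone would suffice.

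Order three is the exact limit of this lower bound. Given fourth-order moments at the same precision, a new convex program needs only $O(p^4/\epsilon^4)$ examples.

## 1 INTRODUCTION

Weak supervision replaces manual annotation with noisy heuristics called labeling functions (Ratner et al., 2016). A label model first learns how accurate the LFs are. It then performs *inference*, converting their votes on a data point into a probability for the unobserved label.

Dependencies among LFs make inference difficult. Firebolt handles them with a logistic regression whose only inputs are the class balance, the LF accuracies, and unlabeled votes (Kuang et al., 2022). Its generalization bound leaves the dependence on the amount of unlabeled data unspecified.

This design appears to leave much room for improvement. Together with the pairwise statistics of the LFs, the class balance and accuracies determine an Ising label model completely. Inverting such statistics is hard when no samples are available (Bresler et al., 2014; Montanari, 2015). However, Firebolt shows that enough unlabeled samples make inference easy, and those hardness results do not say how many are enough. One might expect that the graph and the pairwise statistics would let an efficient algorithm succeed with far fewer.

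We show that they save at most a constant factor in the worst case. Our contributions concern the models described in the abstract:

- **A tight computational lower bound.** Unless NP = RP, polynomial-time inference needs $\Omega(\beta^2p^2/\epsilon^4)$ unlabeled examples, even with the graph and all moments of order at most three. Box-constrained Firebolt matches this in all three parameters. The hard models have bounded dependency degree, imbalanced classes, and LFs that all beat random guessing by a constant margin. Their couplings are large.
- **An unconditional lower bound.** The same bound holds without a time limit if the only moments provided are the class balance, prevalences and accuracies.
- **A threshold at order four.** Sufficiently precise fourth-order moments reduce the dependence on $\beta$ from quadratic to logarithmic. For $\beta\approx2^{\sqrt p}$ and small constant $\epsilon$, inference is intractable at order three unless NP = RP, and takes polynomial time at order four.

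Related work, the construction and all proofs appear in the appendix.

## 2 BACKGROUND

We recall the label model and then define the inference problem. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Label Model

Let $y\in\{-1,1\}$ be the label and $\lambda\in\{-1,1\}^p$ the votes. Given a graph on the LFs, let $\phi(y,\lambda)\in\{-1,1\}^D$ list $y$, every $\lambda_j$, every $y\lambda_j$, and $\lambda_j\lambda_k$ for every edge. Thus $D=O(p^2)$. The label model is

$$\mathrm P_\theta(y,\lambda)\propto\exp\big(\theta^\top\phi(y,\lambda)\big).$$

Its *dependency graph* consists of the pairs of LFs with nonzero coupling. The coefficients $\theta_{0\cdot}=(\theta_{00},\theta_{0+})$ of $y$ and $y\lambda$ are the *label weights*. They determine the probabilistic label

$$q_\theta(\lambda)=\mathrm P_\theta(y=1\mid\lambda)=\mathrm{sigmoid}(2\theta_{00}+2\theta_{0+}^\top\lambda).$$

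We write $\theta^*$ for the true parameter and $\mu^*=\mathbb E\phi$ for the mean parameters. These include the class balance $\mathbb Ey$, the prevalences $\mathbb E\lambda_j$ and the accuracies $\mathbb E[y\lambda_j]$. Put $\mu^*_{0\cdot}=\mathbb E[y(1,\lambda)]$. The *balanced accuracy* of an LF is the average of its sensitivity and specificity.

For $1\le\beta\le W$, let $\mathcal I(p,\beta,W)$ be the class of models with $\|\theta_{0\cdot}\|_\infty\le\beta$ and $\|\theta\|_\infty\le W$.

### 2.2 The Inference Problem

**Definition 1.** *An order-$k$ table with precision $\nu$ gives, to within $\nu$, the mean of every product of at most $k$ of the variables $y,\lambda_1,\dots,\lambda_p$. An inference algorithm receives a table, at most $n$ independent vote vectors $\lambda^{(i)}$, and a fresh vote vector $\lambda$. It outputs $\hat q\in[0,1]$, and its error is*

$$\mathrm{err}=\mathbb E\,|\hat q-q_{\theta^*}(\lambda)|.$$

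*Its error on a class is the supremum over models in the class and valid tables.*

The output need not come from a logistic model.

## 3 INFERENCE FROM MOMENTS AND UNLABELED DATA

We describe two inference algorithms in Sections 3.1 and 3.2. Section 3.3 outlines the hard instance.

### 3.1 Inference from Accuracies

Given an estimate $\hat\mu_{0\cdot}$, Firebolt minimizes

$$\mathcal F_0(\theta_{0\cdot})=\frac1n\sum_{i=1}^n\log\big(2\cosh(\theta_{00}+\theta_{0+}^\top\lambda^{(i)})\big)-\theta_{0\cdot}^\top\hat\mu_{0\cdot}.\tag{1}$$

By *box-constrained Firebolt* we mean minimizing (1) over $[-\beta,\beta]^{p+1}$ to within $1/n$ and returning $q_{\hat\theta}(\lambda)$.

### 3.2 Inference from Fourth-Order Moments

The summands in (1) can be as large as $\beta p$. In contrast, the full energy $\theta^{*\top}\phi$ has standard deviation $O(p)$ however large the parameters are, because it is a log-probability up to a constant. Fourth-order moments give the variance of every candidate energy. We can therefore extend (1) to all coordinates of $\phi$ and search only among energies of small variance.

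> **Algorithm 1** Variance-Constrained Inference
>
> **Input:** an order-four table with precision $\nu$, clipped to $[-1,1]$; the votes; $\beta$ and $W$; any graph containing the dependency graph, such as the complete graph.
>
> 1. Read $\hat\mu\approx\mathbb E\phi$ and $\hat M\approx\mathbb E\phi\phi^\top$ from the table. Set $\tilde V=\hat M-\hat\mu\hat\mu^\top+3D\nu I$.
> 2. Let $\mathcal K=\{\theta:\|\theta_{0\cdot}\|_\infty\le\beta,\ \|\theta\|_\infty\le W,\ \theta^\top\tilde V\theta\le(p+3)^2\}$.
> 3. Find $\hat\theta\in\mathcal K$ minimizing, to within $1/n$,
> $$\mathcal F(\theta)=\frac1n\sum_{i=1}^n\log\sum_{y=\pm1}e^{\theta^\top\phi(y,\lambda^{(i)})}-\theta^\top\hat\mu.$$
>
> **Output:** $q_{\hat\theta}(\lambda)$.

### 3.3 Why Third-Order Moments Do Not Help

The following outline is made precise in Appendices B and C.

**Example 1.** *A block of $\Theta(p)$ LFs has a small excess accuracy of order $\tau\approx\epsilon^2/(\beta p)$. There are two explanations. In the first, the block shifts the posterior by order $\epsilon$ on borderline points. In the second, the block has no label weight, and a four-way parity of votes has bias $\tau$ on confidently labeled points. Telling the explanations apart from samples takes order $\tau^{-2}$ examples.*

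Two substantially different Ising models with bounded parameters cannot share their pairwise moments. We let the satisfiability of a circuit decide which explanation is an Ising model. The second explanation uses rare vote patterns that encode a satisfying assignment, and secret sharing hides that assignment from every triplet of LFs.

These rare patterns have probability $O(\tau^2)$, so the sample is unlikely to contain one. A randomized digit expansion nevertheless lets them account for a bias of size $\tau$. This amplification makes the lower bound tight.

## 4 THEORY

We first state the benchmark, then the matching lower bounds, and finally the guarantee at order four.

**The Benchmark** The following bound uses standard arguments.

**Theorem 1.** *For every Ising label model with label weights at most $\beta$, where $\beta\ge1$, box-constrained Firebolt runs in time polynomial in its input length and satisfies*

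$$\mathrm{err}^2\le C\beta\Big(\mathbb E\|\hat\mu_{0\cdot}-\mu^*_{0\cdot}\|_1+\frac p{\sqrt n}\Big).$$

**Lower Bounds** Theorems 2 and 3 use the following regime. The parameters $\beta=\beta(p)$ and $\epsilon=\epsilon(p)$ are integer powers of two, computable in time polynomial in $p$, and

$$\beta\ge1,\qquad\epsilon\le2^{-9},\qquad\log(\beta/\epsilon)=o(p),\qquad W=C(\beta p)^3/\epsilon^4,\qquad\nu=2^{-cp}.\tag{2}$$

**Theorem 2.** *There are constants $c,C$ such that the following holds in regime (2). Suppose that a randomized algorithm running in time polynomial in $p$ receives the dependency graph, an order-three table with precision $\nu$, and*

$$n\le c\,\beta^2p^2/\epsilon^4$$

*unlabeled examples. If its error on $\mathcal I(p,\beta,W)$ is at most $\epsilon$ for all large $p$, then NP = RP.*

*This remains true if the algorithm is only required to work on models with dependency degree at most $C$, positive rate within $\nu$ of $1/4$, and all balanced accuracies at least $1/2+c$.*

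**Theorem 3.** *In the same regime, suppose that the algorithm receives the graph, but sees only the class balance, prevalences and accuracies from the table. For all large $p$, error at most $\epsilon$ on $\mathcal I(p,\beta,W)$ requires $n>c\beta^2p^2/\epsilon^4$, regardless of running time.*

In regime (2) we have $\beta p\nu=o(\epsilon^2)$. Hence, if NP ≠ RP and $\beta/\epsilon$ is polynomial in $p$, Theorems 1 and 2 identify the sample complexity of efficient inference as $\Theta(\beta^2p^2/\epsilon^4)$. For comparison, $O(p\log(\beta p/\epsilon)/\epsilon^2)$ labeled examples suffice, by Lemma 4. Both lower bounds also hold for the excess risk of an end model under a suitable bounded loss (Appendix C.4).

The obstacle in Theorem 2 is entirely computational.

**Proposition 1.** *With unlimited time, an order-two table with precision $\nu$ gives error at most $\sqrt{2DW\nu}$ on $\mathcal I(p,\beta,W)$, using no examples. In regime (2), this is $o(\epsilon)$.*

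**Order Four** One more order of moments removes the polynomial dependence on $\beta$.

**Theorem 4.** *Suppose that $\nu\le1/(6D^2W^2)$. On $\mathcal I(p,\beta,W)$, Algorithm 1 runs in time polynomial in its input length and satisfies*

$$\mathrm{err}^2\le C\Big(p\sqrt{\frac Dn}+\frac{p\log\beta}n+DW\nu\Big).$$

In regime (2), Algorithm 1 therefore needs $O(p^4/\epsilon^4)$ examples without the graph, and $O(p^3/\epsilon^4)$ with a known graph of bounded degree.

For example, take $\beta=2^{\lceil\sqrt p\rceil}$ and $\epsilon=2^{-9}$. Every polynomial-time algorithm reads fewer examples than Theorem 2 requires, so order-three inference is intractable unless NP = RP. Order-four inference takes polynomial time on the same class at the same precision.

## 5 CONCLUSION

In regime (2), and assuming NP ≠ RP, neither the dependency graph nor third-order moments improve the worst-case sample complexity of box-constrained Firebolt by more than a constant factor in polynomial time. An improvement requires a narrower class of models or more information. Precise fourth-order moments supply such information when the label weights are large.

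## References

An, S. and Dasgupta, S. (2024). Convergence behavior of an adversarial weak supervision method. *UAI*. arXiv:2405.16013.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4).

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Bogdanov, A., Mossel, E., and Vadhan, S. (2008). The complexity of distinguishing Markov random fields. *RANDOM*.

Bresler, G., Gamarnik, D., and Shah, D. (2014). Hardness of parameter estimation in graphical models. *NeurIPS*. arXiv:1409.3836.

Decatur, S., Goldreich, O., and Ron, D. (1999). Computational sample complexity. *SIAM Journal on Computing*, 29(3).

Feige, U. and Shamir, A. (1990). Witness indistinguishable and witness hiding protocols. *STOC*.

Fu, D., Chen, M., Sala, F., Hooper, S., Fatahalian, K., and Ré, C. (2020). Fast and three-rious: Speeding up weak supervision with triplet methods. *ICML*.

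Goldmann, M., Håstad, J., and Razborov, A. (1992). Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2.

Ishai, Y., Sahai, A., and Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. *CRYPTO*.

Jayakumar, A., Shukla, S., Vuffray, M., Lokhov, A. Y., and Misra, S. (2026). Computationally sufficient statistics for Ising models. arXiv:2602.12449.

Kuang, Z., Arachie, C., Liang, B., Narayana, P., DeSalvo, G., Quinn, M., Huang, B., Downs, G., and Yang, Y. (2022). Firebolt: Weak supervision under weaker assumptions. *AISTATS*.

Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 9(2).

Patrini, G., Nock, R., Rivera, P., and Caetano, T. (2014). (Almost) no label no cry. *NeurIPS*.

Quadrianto, N., Smola, A., Caetano, T., and Le, Q. (2009). Estimating labels from label proportions. *Journal of Machine Learning Research*, 10.

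Ratner, A., De Sa, C., Wu, S., Selsam, D., and Ré, C. (2016). Data programming: Creating large training sets, quickly. *NeurIPS*.

Risteski, A. and Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47.

# Appendix

Appendix A reviews earlier work. Appendix B builds the components of the hard instance, Appendix C proves the theorems, and Appendix D discusses their scope.

## A Related Work

**Comparison to Inference from Accuracies** Logistic regression can be trained from label–feature means and unlabeled data (Quadrianto et al., 2009; Patrini et al., 2014). Kuang et al. (2022) use this to remove the graph from inference. An and Dasgupta (2024) analyze a closely related maximum-entropy method on a fixed dataset. They bound its excess KL divergence by the error in the accuracies times the size of the weights. Theorem 1 is a bound of this known type, and we claim no novelty for it. We know of no earlier matching lower bound.

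**Comparison to Learning Ising Models from Moments** The closest hardness results are those of Bresler et al. (2014) and Montanari (2015). They show that recovering canonical parameters from mean parameters is intractable, with no samples available. Theorem 2 also gives the algorithm third-order moments and a constant fraction of the number of samples that makes the task easy. It asks only for one conditional probability, on average.

Jayakumar et al. (2026) recover couplings from moments whose order grows linearly with the width of the model. Theorem 4 concerns a different task and also uses samples, but its order does not depend on the width. Hardness is also known for distinguishing models with hidden nodes (Bogdanov et al., 2008) and for learning to sample (Risteski and Vuong, 2026).

**Comparison to Computational Sample Complexity** Gaps between efficient and unrestricted sample complexity are usually derived from cryptographic or average-case assumptions (Decatur et al., 1999; Berthet and Rigollet, 2013). Here a worst-case assumption gives a gap that is tight up to constants.

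**Borrowed Techniques** Lemma 3 is a self-contained variant of the private circuits of Ishai et al. (2003). Hiding whether a real or a trivial witness was used follows the idea of witness indistinguishability (Feige and Shamir, 1990). Writing an abstention as two opposite random votes comes from Fu et al. (2020). Our digit expansion is unbiased randomized rounding, in the spirit of the hard distributions for threshold weights of Goldmann et al. (1992). Lemma 4 is a standard likelihood argument (Barron and Cover, 1991).

## B Extended Methodological Results

### B.1 Two Experiments with the Same Low-Order Moments

**Parameters** Let $L$ be a large power of two. We will take $p=C_0L$ for an absolute integer constant $C_0\ge2$. Set

$$\eta=128\epsilon,\qquad2^t=\frac\beta{2\eta},\qquad\gamma=2^t\operatorname{artanh}\eta,\qquad\tau=\frac{2\eta2^{-t}}L=\frac{4\eta^2}{\beta L},\qquad2^{-T}=\tau^2.\tag{3}$$

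Then $\eta,\tau\le1/4$ and $\gamma\le\beta$. The numbers $t,T$ are positive integers. They are $o(p)$ by (2), so we may assume $t,T\le L$.

**Random Digits** Given a sign $s$ and independent fair signs $\kappa_1,\dots,\kappa_m$, define

$$R_0=s,\qquad d_i=\kappa_iR_{i-1},\qquad R_i=(R_{i-1}-d_i)/2.$$

Each digit $d_i$ lies in $\{-1,0,1\}$ and equals $s$ times a function of the coins. The remainder $R_m$ equals $s$ if all coins are $-1$, and is zero otherwise. Moreover,

$$s=\sum_{i=1}^m2^{i-1}d_i+2^mR_m,\qquad\mathbb E[d_i\mid s]=0.\tag{4}$$

**Seeds** A *seed* is a bit string specifying the following objects. They are independent and uniform when the seed is uniform.

- Signs $a_0,x_1,x_2,x_3,\sigma,\rho,\rho'$ and an index $J\in\{1,\dots,L\}$.
- An integer $U\in\{1,\dots,2/\tau\}$. Put $\chi=1$ if $U<1/\tau$ and $\chi=-1$ otherwise, so that $\mathbb E\chi=-\tau$. Put $x_4=\chi x_1x_2x_3$.
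- Coins for a $t$-digit expansion of $\sigma$, with digits $d_i$ and remainder $R$.
- Coins for a $T$-digit expansion of $\chi$, with digits $d_i'$ and remainder $R'$.
- The masking signs $r_a$ used below.

The seed is *confident* if $a_0=1$ and *borderline* otherwise. It is *rare* if it is confident and $R'\ne0$. It determines these ternary values:

| Value | Range of indices | Confident | Borderline |
|---|---|---|---|
| $A_{ik}$ | $i\le3,\ k\le2L$ | $x_i$ | $0$ |
| $B_k$ | $k\le L$ | $x_4$ | $R\,\mathbf 1[k=J]$ |
| $Z_i$ | $i\le t$ | $0$ | $d_i$ |
| $H_i$ | $i\le T$ | $d_i'$ | $0$ |

**Public Bits** Represent a ternary value $v$ by two signs with average $v$. Use $(v,v)$ if $v\ne0$ and $(\rho,-\rho)$ otherwise. For the $H_i$, use $\rho'$ in place of $\rho$.

The signs representing the $A_{ik}$, $B_k$ and $Z_i$ are the *voting bits*. The *masked signs* are:

- $a_0$;
- the signs representing the $H_i$;
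- for $1\le i<j\le4$, the sign $a_{ij}$ that equals $x_ix_j$ on confident seeds and $1$ on borderline seeds.

The *public vector* $o$ consists of the voting bits and a *mask pair* $(r_a,r_aa)$ for each masked sign $a$. Thus every masked sign is a product of two public bits.

**Label Fields** Define

$$\Theta_1=\beta\sum_{i,k}A_{ik},\qquad\Theta_0=\Theta_1+\gamma\Big(\sum_kB_k+\sum_i2^{i-1-t}Z_i\Big).$$

Both are linear in the voting bits, with coefficients in $[0,\beta/2]$. On confident seeds,

$$\Theta_1=2\beta L(x_1+x_2+x_3),\qquad\Theta_0=\Theta_1+\gamma Lx_4.$$

There both fields have sign $\mathrm{maj}(x_1,x_2,x_3)$ and absolute value at least $L$. On borderline seeds, (4) gives

$$\Theta_1=0,\qquad\Theta_0=\sigma\operatorname{artanh}\eta.\tag{5}$$

**The Experiments** We define two joint laws $S_1,S_0$ of the label and the seed. Under $S_1$, the seed is uniform. Under $S_0$, its density with respect to the uniform law is

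$$f=\begin{cases}1&\text{on borderline seeds},\\0&\text{on rare seeds},\\{[(1-\tau\chi)(1-\tau^2)]^{-1}}&\text{on other confident seeds}.\end{cases}$$

On confident seeds, this reweighting makes $\chi$ fair and conditions its expansion coins not to be all $-1$. These coins remain independent of $\chi$. Nothing else changes, and confident seeds still have probability $1/2$.

On confident seeds, both laws set $y=\mathrm{maj}(x_1,x_2,x_3)$. On borderline seeds, the conditional mean of $y$ is $0$ under $S_1$ and $\eta\sigma$ under $S_0$.

Direct calculation gives $f\le2$ and

$$\mathbb E_{S_1}f^2-1=\tfrac12\big((1-\tau^2)^{-2}-1\big)\le2\tau^2.\tag{6}$$

**Lemma 1.** *The moments of $(y,o)$ of order at most three agree under $S_0$ and $S_1$, and can be computed in polynomial time. Every coordinate has mean zero, and $|\mathbb E[yo_j]|\le1/4$ for all $j$.*

*Proof.* A monomial containing exactly one member of some mask pair has mean zero, because $r_a$ is an independent fair sign.

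Negating $y,x_1,x_2,x_3,\sigma,\rho$ preserves both laws. It negates all voting bits and fixes all masked signs. Hence a monomial with an odd number of factors among $y$ and the voting bits also has mean zero. Three cases remain.

*One masked sign.* Under both laws, $\mathbb Ea_0=0$ and $\mathbb Ea_{ij}=1/2$. A sign representing $H_i$ has mean $\mathbb EH_i$. This vanishes under $S_1$ by (4). It vanishes under $S_0$ because, on confident seeds, $\chi$ is fair and independent of its coins.

*Two voting bits.* Borderline seeds have the same law in both experiments. On confident seeds, the product depends only on $\rho$ and at most two of the $x_i$. These are independent fair signs under both laws.

*The label and a voting bit.* Averaging over $\rho$ replaces the bit by its ternary value. Under both laws, $\mathbb E[yA_{ik}]=1/4$, and $\mathbb E[yZ_i]=0$ by (4). Since $\mathbb E[x_1x_2x_3\,\mathrm{maj}(x_1,x_2,x_3)]=-1/2$,

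$$\mathbb E_{S_1}[yB_k]=\tfrac12(-\tau)(-\tfrac12)=\frac\tau4,\qquad\mathbb E_{S_0}[yB_k]=\tfrac12\cdot\frac{\eta2^{-t}}L=\frac\tau4.$$

The first contribution comes entirely from confident seeds, and the second entirely from borderline seeds.

Only the products of two voting bits have not been evaluated explicitly. They are computed by enumerating $a_0,x,\sigma,\rho,J$ and the position, if any, of the first positive coin in the expansion of $\sigma$. □

**Lemma 2.** *There are affine functions $g_0,g_1$ of the masked signs, each with absolute coefficients summing to $O(\beta L2^T)$, such that*

$$g_1=-\log\cosh\Theta_1\ \text{ on all seeds},\qquad g_0=\log f-\log\cosh\Theta_0\ \text{ on all non-rare seeds}.$$

*Proof.* Both right-hand sides are bounded constants on borderline seeds, by (5). On the relevant confident seeds, they are even functions of $x\in\{-1,1\}^4$, bounded by $O(\beta L)$. Their Fourier expansions therefore involve only $1$, the $x_ix_j$, and $\chi=x_1x_2x_3x_4$, with coefficients $O(\beta L)$. For $g_1$ the coefficient of $\chi$ is zero, since $\Theta_1$ does not involve $x_4$.

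Let $I=(1+a_0)/2$ indicate confident seeds. On every seed, $Ix_ix_j=a_{ij}-1+I$. On non-rare seeds, $I\chi=\sum_i2^{i-1}H_i$ by (4). Substituting these identities proves the lemma. □

### B.2 A Private Quadratic Encoding

We next enforce a circuit with pairwise interactions while hiding its secret input from every triplet of variables. In this subsection, bits take values in $\{0,1\}$.

**Lemma 3.** *Let $\Gamma(o,s)$ be a circuit of fan-in two with $N$ gates and inputs. In polynomial time one can construct a quadratic polynomial $\Pi$ in $O(N)$ bits and a randomized polynomial-time map $\mathrm{Enc}$ with the properties below. The variables include $o$ and a flag $\omega$, and their number can be increased at will.*

1. *$\Pi$ takes nonnegative integer values. Its coefficients are $O(1)$, and each variable occurs in $O(1)$ monomials.*
2. *Its zeros are the all-zero vector and a disjoint union of equally large fibers, one for each accepted input $(o,s)$. On that fiber, $\omega=1$ and the public bits equal $o$. The vector $\mathrm{Enc}(o,s)$ is uniform on the fiber.*
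3. *Any $k\le3$ coordinates of $\mathrm{Enc}(o,s)$ are distributed as an explicit function of at most $k$ bits of $o$ and $O(1)$ fair coins. The function and the positions of those bits do not depend on $(o,s)$. For $k=1$, the function is not identically zero.*

*Proof.* Give each public bit a secret copy, and insert copy gates so that all fan-outs are bounded. Treat all gate values as secret bits. Accepted inputs then correspond bijectively to the solutions of $O(N)$ equations over $\mathbb F_2$. Each equation has degree at most two and $O(1)$ terms, and each variable occurs in $O(1)$ equations. A public bit occurs only in the linear equation defining its copy.

Replace each secret bit by the sum of seven *shares*, and expand. Each equation becomes $u_1+\dots+u_m=0$ with $7\le m=O(1)$. Each $u_i$ is a constant, a public bit, a share, or a product of two shares.

For each equation, introduce an $m\times4$ matrix over $\mathbb F_2$. Require row $i$ to sum to $u_i$ and every column to sum to zero. Such a matrix exists exactly when the equation holds. In that case, any three columns can be chosen freely among the vectors of even weight, and they determine the fourth. Thus there are $2^{3(m-1)}$ choices. The map $\mathrm{Enc}$ picks consistent shares and then admissible matrices, all uniformly.

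Each row condition and each column condition is a predicate on $O(1)$ bits $z_j$. Add an always-true predicate on any variable not yet covered. For each predicate, introduce a flag $\omega$ and one bit $e_\alpha$ for each satisfying assignment $\alpha$. Add to $\Pi$ the penalty

$$\Big(\omega-\sum_\alpha e_\alpha\Big)^2+\sum_j\Big(z_j-\sum_\alpha\alpha_je_\alpha\Big)^2.$$

Finally, join all flags in a path with penalties $(\omega-\omega')^2$. Extending this path increases the number of variables as desired.

At a zero of $\Pi$, all flags agree. If they are zero, every variable is zero. If they are one, every predicate is satisfied and its bits $e_\alpha$ indicate the assignment used. This proves properties 1 and 2.

For property 3, note that every non-flag coordinate is a function of one of the following: a public bit, a share, a column, or a row together with the bits occurring in its $u_i$. In each matrix involved, select three columns that include all inspected columns. Given the shares, these columns are independent uniform vectors of even weight. An inspected row is determined by them and by its $u_i$.

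The $k$ coordinates are therefore a function of these columns, at most $2k\le6$ shares, and at most $k$ public bits. Any six shares are independent fair bits, whatever the secrets are. This gives the required function.

Every even column occurs with positive probability. So does every satisfying assignment of a row predicate or an always-true predicate, for a suitable value of its public bit. Hence no single coordinate is identically zero. □

## C Extended Theoretical Results

### C.1 Auxiliary Lemma

Let $y^{(i)}$ be the unobserved labels of the sample. Define the supervised loss

$$\hat\ell(\theta)=-\frac1n\sum_i\log\mathrm P_\theta(y^{(i)}\mid\lambda^{(i)}),$$

which depends only on the label weights.

**Lemma 4.** *Suppose that the label weights of $\theta^*$ and of an estimator $\hat\theta$ lie in $[-\beta,\beta]$, with $\beta\ge1$. The estimator may depend on the labeled sample, but not on the test point. Then*

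$$\mathrm{err}^2\le2\,\mathbb E\big[\hat\ell(\hat\theta)-\hat\ell(\theta^*)\big]+\frac{Cp\log(2\beta pn)}n.$$

*Proof.* Let $h(\theta)=1-\mathbb E_\lambda\sum_y\sqrt{\mathrm P_\theta(y\mid\lambda)\mathrm P_{\theta^*}(y\mid\lambda)}$. For fixed $\theta$, independence gives

$$\mathbb E\exp\Big(nh(\theta)-\frac n2\big(\hat\ell(\theta)-\hat\ell(\theta^*)\big)\Big)=e^{nh(\theta)}(1-h(\theta))^n\le1.$$

Let $\mathcal N$ be the grid of spacing $1/(n(p+1))$ in the box. It has at most $(3\beta n(p+1))^{p+1}$ points. By Jensen's inequality, the expected maximum of the exponent over $\mathcal N$ is at most $\log|\mathcal N|$.

Round the label weights of $\hat\theta$ to $\theta'\in\mathcal N$. This changes $\hat\ell$ by at most $2/n$ and each probabilistic label by at most $1/(2n)$. Thus

$$2\,\mathbb Eh(\theta')\le\mathbb E\big[\hat\ell(\hat\theta)-\hat\ell(\theta^*)\big]+\frac{2+2\log|\mathcal N|}n.$$

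The inequality between total variation and Hellinger distance gives $\mathbb E_\lambda|q_{\theta'}-q_{\theta^*}|^2\le2h(\theta')$. Adding the rounding error finishes the proof. □

### C.2 Upper Bounds

**Proof of Theorem 1** Put $\bar\mu=\frac1n\sum_iy^{(i)}(1,\lambda^{(i)})$. Then $\mathcal F_0(\theta_{0\cdot})=\hat\ell(\theta)+\theta_{0\cdot}^\top(\bar\mu-\hat\mu_{0\cdot})$. Comparing the approximate minimizer with $\theta^*$ gives

$$\hat\ell(\hat\theta)-\hat\ell(\theta^*)\le\frac1n+2\beta\|\bar\mu-\hat\mu_{0\cdot}\|_1.$$

Also $\mathbb E\|\bar\mu-\mu^*_{0\cdot}\|_1\le(p+1)/\sqrt n$. We may assume $\beta p\le\sqrt n$, since the claim is otherwise trivial. Then $\log(2\beta pn)=O(\sqrt n)$, and Lemma 4 gives the bound. The ellipsoid method solves the convex program in polynomial time. □

**Proof of Proposition 1** Choose any $\theta$ in the class whose mean parameters $\mu$ are within $\nu$ of the table. Then

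$$\mathrm{KL}(\mathrm P_{\theta^*}\|\mathrm P_\theta)+\mathrm{KL}(\mathrm P_\theta\|\mathrm P_{\theta^*})=(\theta-\theta^*)^\top(\mu-\mu^*)\le4DW\nu.$$

The chain rule and Pinsker's inequality give the error bound. In regime (2), $D$, $W$ and $1/\epsilon$ are all $2^{o(p)}$. □

**Proof of Theorem 4** Let $V=\mathrm{Cov}(\phi)$, which is invertible because the model has full support. Every entry of $\hat M-\hat\mu\hat\mu^\top$ is within $3\nu$ of the corresponding entry of $V$. Therefore

$$V\preceq\tilde V\preceq V+6D\nu I.$$

In particular, $\mathcal K$ is convex. It contains a ball of radius $\Omega(D^{-1/2})$ and lies in a ball of radius $W\sqrt D$. Since $\mathcal F$ is convex, the ellipsoid method gives the running time.

*Bounding the variance of the true energy.* Let $X=-\log\mathrm P_{\theta^*}(y,\lambda)\ge0$. There are $2^{p+1}$ outcomes, so $\Pr(X>(p+1)\log2+s)\le e^{-s}$ for $s\ge0$. Hence

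$$\theta^{*\top}V\theta^*=\mathrm{Var}(X)\le\big((p+1)\log2+1\big)^2+1\le(p+2)^2.$$

It follows that $\theta^{*\top}\tilde V\theta^*\le(p+2)^2+6D^2W^2\nu\le(p+3)^2$. Thus $\theta^*\in\mathcal K$.

*Bounding the supervised loss.* Put $\bar\phi=\frac1n\sum_i\phi(y^{(i)},\lambda^{(i)})$. Then

$$\mathcal F(\theta)=\hat\ell(\theta)+\theta^\top(\bar\phi-\hat\mu).$$

For every $\theta\in\mathcal K$, Cauchy–Schwarz gives

$$|\theta^\top(\bar\phi-\hat\mu)|\le(p+3)\|V^{-1/2}(\bar\phi-\mu^*)\|_2+DW\nu.$$

The squared norm on the right has mean $D/n$. Comparing $\hat\theta$ with $\theta^*$ yields

$$\mathbb E\big[\hat\ell(\hat\theta)-\hat\ell(\theta^*)\big]\le\frac1n+2(p+3)\sqrt{D/n}+2DW\nu.$$

Apply Lemma 4, and use $\log(2pn)=O(\sqrt{Dn})$. □

### C.3 Proof of Theorem 2

We use the theorem of Valiant and Vazirani (1986) in the following form. If a bounded-error randomized polynomial-time algorithm distinguishes circuits with no satisfying assignment from circuits with exactly one, then NP = RP.

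Let $\Phi(w)$ be a circuit with exactly $b\in\{0,1\}$ satisfying assignments. Choose $L=O(|\Phi|)$ to be a sufficiently large power of two with $L\ge|\Phi|$.

**Constructing the Ideal Distributions** Identify bit $1$ with vote $+1$ and bit $0$ with vote $-1$. Let $\Gamma$ have public input $o$ and secret input $(\text{seed},w)$. It accepts exactly when:

- $o$ is the public vector of the seed;
- $\Phi(w)=1$ if the seed is rare, and $w=0$ otherwise.

This circuit has size $O(L)$, including a linear-size decoder for $J$. Apply Lemma 3 and pad to $p=C_0L$ variables. These variables are the LFs. Accepted inputs correspond bijectively to all seeds if $b=1$, and to the non-rare seeds if $b=0$.

Define $Q_j$ as follows. With probability $1/2$, set the label and all votes to $-1$. Otherwise, draw the label and seed from $S_j$, and apply $\mathrm{Enc}$ to the corresponding accepted input.

The law $Q_1$ is defined only if $b=1$. The law $Q_0$ is defined for every $\Phi$, since it only uses $w=0$. It can be sampled in expected polynomial time by rejection sampling, because $f\le2$.

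By Lemma 3, each moment of order at most three is an explicit linear function of the moments of $(y,o)$ of order at most three. By Lemma 1, these moments can be computed for $Q_0$ in polynomial time, and they equal those of $Q_1$ whenever $b=1$.

**Constructing the Ising Model** Define

$$P_b(y,\lambda)\propto\exp\big(y\Theta_b+g_b+\delta_b\omega-K\Pi\big).\tag{7}$$

The exponent is quadratic, since every masked sign is a product of two votes. Choose $\delta_b$ so that $P_b(\omega=1\mid\Pi=0)=1/2$.

Sum (7) over $y$ at a point of a fiber. By Lemma 2, the result is $2e^{\delta_b}$ if $b=1$ and $2e^{\delta_b}f$ if $b=0$. The fibers have equal size. Hence, conditional on $\Pi=0$, the votes have exactly their law under $Q_b$.

Without the factor $e^{\delta_b}$, the total weight of the fibers lies in $[1,2^{p+2}]$. The logarithm of the weight of the all-negative vote vector is $O(\beta L2^T)$ in absolute value. Therefore $|\delta_b|=O(\beta L2^T)$. Consequently, some $\Lambda=O(\beta L2^T)$ bounds $|y\Theta_b+g_b+\delta_b\omega|$ everywhere. Taking $K=2\Lambda+2p$ gives

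$$P_b(\Pi>0)\le2^{p+1}e^{2\Lambda-K}\le2^{-p}.\tag{8}$$

The label weights are at most $\beta/2$. All other parameters are $O(K)=O((\beta p)^3/\epsilon^4)$. Thus $P_b\in\mathcal I(p,\beta,W)$ for large enough $C$.

**Bounding the Error of the Table** On borderline fibers, $P_b$ and $Q_b$ have the same conditional label law, by (5). At every other zero of $\Pi$, the field $\Theta_b$ has the sign of the ideal label and absolute value at least $L$. Hence

$$\mathrm{TV}(P_b,Q_b)\le2^{-p}+e^{-2L}.\tag{9}$$

The moments of $Q_0$ therefore form an order-three table for $P_b$ with precision $2^{-L}$. This is strictly less than $\nu$ if $c<1/C_0$.

**Checking the Restrictions** Under $Q_b$, the positive rate is $1/4$. Fix an LF, and let $\alpha_\pm$ be its probability of voting $+1$ given $y=\pm1$ and $\omega=1$.

By Lemma 1, each value of each public bit has conditional probability in $[3/8,5/8]$. Property 3 of Lemma 3 then gives $\alpha_-\le\frac53\alpha_+$ and $\alpha_+\ge c_1$ for an absolute constant $c_1>0$. Since $Q_b(\omega=1\mid y=-1)=1/3$, the balanced accuracy is

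$$\frac12+\frac12\Big(\alpha_+-\frac{\alpha_-}3\Big)\ge\frac12+\frac29c_1.$$

By (9), the claimed restrictions on positive rate and balanced accuracy hold for $P_b$ when $c$ is small enough.

Let $G$ contain the mask pairs and all pairs occurring in a monomial of $\Pi$. It has bounded degree and is constructed without knowing $b$. Some of its edges may have zero coupling in (7). An arbitrarily small perturbation makes all these couplings, and all label weights, nonzero. It preserves the restrictions and the validity of the table, since those inequalities have slack. For a fixed graph and table, the algorithm's error is continuous in the model parameters. Its guarantee therefore also applies to $P_b$ with input graph $G$.

**Bounding the Distance Between Samples** Suppose that $b=1$. By (6) and data processing, the KL divergence from the vote law of $Q_0$ to that of $Q_1$ is at most $2\tau^2$. Combining Pinsker's inequality with (8), we obtain, for either value of $b$,

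$$\mathrm{TV}\big(n\text{ vote vectors from }Q_0,\ n\text{ vote vectors from }P_b\big)\le\tau\sqrt n+n2^{-p}.\tag{10}$$

By (3), $\tau=2^{16}C_0\epsilon^2/(\beta p)$. If $n\le c\beta^2p^2/\epsilon^4$ and $c$ is small enough, the right side of (10) is at most $1/10+o(1)$.

**Assembling the Reduction** Give the algorithm $G$, the moments of $Q_0$, and samples from $Q_0$ as it requests them. For the test point, encode a uniform borderline seed and retain its sign $\sigma$. Declare $b=0$ exactly when

$$\sigma(\hat q-1/2)>\eta/4.$$

Let $\mathcal B$ be the union of the borderline fibers. The test point has the vote law of $P_b$ conditioned on $\mathcal B$, and $P_b(\mathcal B)\ge1/5$. On $\mathcal B$, the true probabilistic label $q$ satisfies

$$\sigma(q-1/2)=\begin{cases}\eta/2&\text{if }b=0,\\0&\text{if }b=1.\end{cases}$$

If the samples came from $P_b$, the expected error on this test point would be at most $5\epsilon$. By Markov's inequality, the answer would be wrong with probability at most $20\epsilon/\eta=5/32$.

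By (10), the actual failure probability is at most $5/32+1/10+o(1)<1/3$. Truncating the rejection sampler after polynomial time adds only $o(1)$. Hence NP = RP. □

### C.4 Proof of Theorem 3 and End Models

**Proof of Theorem 3** Fix a small circuit $\Phi$ with exactly one satisfying assignment. Add one masked sign $a_*$, equal to $-1$ on rare seeds and $+1$ otherwise. The joint law of $y$ and any single public bit still agrees under $S_0$ and $S_1$. By Lemma 3, $Q_0$ and $Q_1$ have the same class balance, prevalences and accuracies.

Construct $P_1$ as before. Construct $P_0$ with the quadratic penalty $\Pi+(1-a_*)/2$ in place of $\Pi$. This removes exactly the rare fibers from the zero set. Both models now exist on the same graph, and (8)–(10) hold for both.

Suppose that an algorithm has error at most $\epsilon$ with $n\le c\beta^2p^2/\epsilon^4$. The test in Appendix C.3 uses one fixed distribution of inputs. The analysis there shows that it outputs $0$ with probability greater than $2/3$, and also outputs $1$ with probability greater than $2/3$. This is a contradiction. □

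**End Model Generalization Error** Take the features to be the votes, so that the divergence term in Theorem 2 of Kuang et al. (2022) vanishes. Consider two end models, both with zero loss outside $\mathcal B$. On $\mathcal B$, the first predicts $\sigma$ under zero-one loss, and the second abstains at cost $1/2-\eta/4$.

The first is better if $b=0$, and the second is better if $b=1$. The wrong choice has excess risk at least $\eta/20$. Thus expected excess risk at most $\epsilon$ identifies $b$ with failure probability at most $20\epsilon/\eta$, as above. Both lower bounds therefore apply to choosing between two end models under a loss in $[0,1]$.

## D Discussion

**Limitation** Our results concern the inference step, with the moments supplied for free. The hard models have a connected dependency graph, so Firebolt's learning step, which needs conditionally independent LFs, would not itself estimate their accuracies. The lower bounds do not cover classes in which accurate, conditionally independent LFs are guaranteed. They also use couplings of size polynomial in $\beta p/\epsilon$, and do not cover constant couplings.

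Theorem 4 needs fourth-order moments that involve the label, at precision inverse polynomial in $W$. We do not claim that these are cheap to estimate when $W$ is large, or that the powers of $p$ and $\epsilon$ in that theorem are optimal.
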